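\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\hbF}{\hat{\mathbf{F}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Efficiency of Trace Replay for Straggler Replication\\ and Other Monotone Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policies that replicate the slow tasks of a parallel job are often evaluated by replay: the job is simulated with execution times resampled from a trace. Since rare events decide the latency, it is unclear how long the trace must be, or whether another estimator would need far less data. We study these questions for independent execution times with arbitrary distributions, and for monotone metrics, which never improve when tasks become slower. Suppose there are $K$ task types, and some test with $m\ge2$ samples per type verifies that the metric lies in a given interval, with error probability $1/3$. We prove that replay of $O\big(m(K\ln(Km))^{2/3}\big)$ samples per type lands in that interval with probability at least $2/3$. In the worst case over monotone metrics, no estimator has a smaller order of overhead. For one type and error probability $1/m$, the overhead is a constant. Choosing among arbitrarily many monotone objectives has the larger worst-case overhead $\Theta(K\ln(Km))$. Finally, for any task graph with $n$ tasks of one type, each run in a fixed number $R$ of copies, $O(n^{1/R})$ samples predict the latency distribution to fixed accuracy. Without a known bound on execution times, verifying any bound on the median latency takes $\Omega(n^{1/R})$ samples.
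\end{abstract}

\section{Introduction}
A job that is divided into many parallel tasks ends only when its slowest task ends. Even rare slowdowns therefore dominate the latency of a large job~\cite{tail}. Frameworks such as MapReduce~\cite{mapreduce} respond by starting extra copies of late tasks. Wang, Joshi and Wornell~\cite{wjw} showed that the benefit depends strongly on the execution time distribution. As this distribution is seldom known, they proposed to evaluate and select policies by simulating them on the empirical distribution of a trace. We call this method \emph{replay}.

There are reasons to distrust replay. It never produces an execution time above the largest one in the trace, and it can give several copies exactly the same execution time. A fitted tail, or an estimator designed for the system at hand, might do much better.

In this work we determine how much better any method can be when slower tasks cannot improve performance. Apart from independence of the execution times, this monotonicity is the only property of the system that our main results use.

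\subsection{Related prior work}
Analyses of straggler replication such as~\cite{wjw,aktas} start from a given distribution and then test their conclusions on traces. The error estimates in~\cite[Section 4.1]{wjw} concern the simulation noise for a fixed trace. They do not cover the difference between the trace and the true distribution.

Replay is an instance of the bootstrap~\cite{efron}, which is known to fail for the sample maximum~\cite{bf}; see~\cite{bgz} for other failures and remedies. In simulation, the effect of finite input data is studied through resampling and sensitivity analysis~\cite{barton,cheng}. Guarantees there typically concern a fixed system whose output is smooth in the input distribution. Comparing an estimator with the best test is a classical idea~\cite{dl}, studied for individual distributions in~\cite{cv}. Our benchmark is also analogous to certificate complexity in the theory of instance optimality~\cite{gkn}.

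The closest work is that of Guo, Huang and Zhang~\cite{ghz} on learning auctions, extended by Guo, Huang, Tang and Zhang~\cite{ghtz} to all strongly monotone problems on product distributions. They trap an empirical distribution in the stochastic order, using fixed perturbations of the truth that are statistically hard to distinguish from it. Related constructions are used in online learning~\cite{zn}. We borrow this idea. In our setting it gives an overhead of $K$ times logarithmic factors, where $K$ is the number of unknown distributions. To get below $K$, we use a \emph{random} perturbation built from the trace, and treat its law as a prior in the second moment method~\cite{ingster}. Our lower bound combines Fano's inequality with local perturbations and collision statistics, which are familiar from distribution testing~\cite{paninski}.

\subsection{Our contributions}
We compare replay with a verifier that is told the true distributions and only has to confirm, from $m$ samples of each of $K$ task types, that a monotone metric lies in a given interval. At a fixed error probability of $1/3$, replay matches every such verifier once the trace is longer by a factor of order $(K\ln(Km))^{2/3}$. This holds for each metric and each choice of distributions, with an absolute constant. We also construct an artificial monotone system on which every estimator loses this factor. Thus replay has the optimal worst-case overhead, even among estimators designed for the system. For choosing a policy from an arbitrary family with monotone objectives, we show that the exponent $2/3$ becomes $1$.

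We then compute the trace length for jobs with $R$ copies of each of $n$ tasks of one type. For fixed $R$ and fixed accuracy it has order $n^{1/R}$. For the single-fork policies of~\cite{wjw} with Pareto execution times and finite expected latency, we find exactly when replay is consistent.

Section~\ref{sec:form} defines the model and the benchmark. Section~\ref{sec:main} presents the general results, and Section~\ref{sec:jobs} treats replicated jobs. Section~\ref{sec:conc} discusses implications and open questions. The proofs are in Appendix~\ref{sec:app}.

\section{Problem Formulation}\label{sec:form}

\subsection{Notation}
We identify a distribution with its c.d.f.\ $F$, and write $\bar F=1-F$ for its tail, $F^{-1}$ for its quantile function, and $F\{y\}$ for its mass at $y$. The median is $F^{-1}(1/2)$. The $j$-th smallest of $X_1,\dots,X_n$ is $X_{j:n}$, and $(x)^+=\max(x,0)$.

\subsection{System Model}
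Every copy of a task has one of $K$ known \emph{types}, which may represent job stages, machine classes or individual tasks. Execution times of different copies are independent, and those of type $k$ have distribution $F_k$. The setting of~\cite{wjw} is $K=1$.

A \emph{model} is any tuple $\bF=(F_1,\dots,F_K)$ of distributions on a known closed set $\mathcal X\subseteq[0,\infty)$. Our upper bounds hold for every $\mathcal X$, and our lower bounds take $\mathcal X=[0,\infty)$. We write $\bF\preceq\bG$ if $F_k(x)\ge G_k(x)$ for all $k$ and $x$, so that $\bG$ is the slower model.

\subsection{Scheduling Policy}
A policy launches and kills copies, possibly at random, using the completions it has seen so far. We use two families as examples.

A \emph{single-fork policy}~\cite{wjw} has parameters $p\in(0,1)$ and $r\ge0$. Put $R=r+1$. The policy starts $n$ tasks of one type, with execution times $X_1,\dots,X_n$, and acts at time $\tau=X_{(1-p)n:n}$, where $pn$ is an integer. The \emph{kill} variant replaces each of the $pn$ slowest copies by $R$ new ones. The \emph{keep} variant adds $r$ copies to each unfinished task. The latencies are
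\begin{equation}\label{eq:fork}
T_{\rm kill}=\tau+\max_{i\le pn}\min_{j\le R}X_{i,j},
\qquad
T_{\rm keep}=\max_{i\le n}\min\Big(X_i,\ \tau+\min_{j\le r}X_{i,j}\Big),
\end{equation}
where the $X_{i,j}$ are the times of the new copies. As in~\cite[Algorithm 1]{wjw}, the kill variant relaunches exactly $pn$ tasks even if there are ties. The keep variant with $r=0$ is the baseline without replication.

An \emph{$R$-fold replicated job} is a directed acyclic graph of $n$ tasks, each with a type. Once the predecessors of task $i$ have finished, $R$ copies of it start. If $Y_i$ is the least of their execution times, the latency $T$ is the largest sum of the $Y_i$ along a path.

\subsection{Performance Metrics}
\begin{defn}[Monotone metric]
A \emph{metric} $\theta$ assigns a value in $[0,\infty]$ to every model. It is \emph{monotone} if $\bF\preceq\bG$ implies $\theta(\bF)\le\theta(\bG)$.
\end{defn}

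As in~\cite{wjw}, the cost $C$ is the total running time of all copies divided by $n$.

\begin{lem}[Examples]\label{lem:mono}
The following metrics are monotone.
\begin{enumerate}[(i)]
\item The mean, the quantiles and the tail probabilities of the latency, for single-fork policies and for $R$-fold replicated jobs.
\item The expected cost of the kill variant.
\item For $n$ parallel tasks, the infimum of $\E[T]$ over all policies that meet a given bound on $\E[C]$.
\end{enumerate}
The expected cost of the keep variant, when finite, is a difference of two monotone metrics.
\end{lem}

More generally, (i) holds whenever the latency is a nondecreasing function of the execution times. This includes waiting for any fixed number of the tasks, and first-come first-served fork-join queues with a known arrival law.

\begin{defn}[Replay]
A \emph{trace of length $N$} consists of $N$ independent, fully observed samples from each $F_k$. Let $\hbF$ be the tuple of their empirical distributions. The \emph{replay estimate} of $\theta(\bF)$ is $\theta(\hbF)$.
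\end{defn}

We assume that $\theta(\hbF)$ is a measurable function of the trace. We ignore simulation noise, which can be reduced without new data. For the kill variant, Algorithm~1 of~\cite{wjw} is a Monte Carlo evaluation of the replay estimate with $N=n$. For the keep variant, that algorithm also uses a large-$n$ approximation of the residual execution time.

\begin{defn}[Verifiable interval]\label{def:ver}
An interval $I$ is \emph{$(m,\delta)$-verifiable} for $\theta$ at $\bF$ if some randomized test with $m$ samples of each type
\begin{itemize}
\item accepts with probability at least $1-\delta$ under $\bF$, and
\item rejects with probability at least $1-\delta$ under every model $\bG$ with $\theta(\bG)\notin I$.
\end{itemize}
The test may depend on $\theta$, $I$ and $\bF$.
\end{defn}

\begin{rem}[What the benchmark includes]
Suppose a confidence interval based on $m$ samples per type has coverage $1-\delta$ under every model, and is contained in $I$ with probability $1-\delta$ under $\bF$. Then $I$ is $(m,\delta)$-verifiable at $\bF$. If an estimator has error at most $\eps$ with probability $1-\delta$ under every model, the same is true of $[\theta(\bF)-2\eps,\theta(\bF)+2\eps]$. Live experiments that launch at most $m$ copies of each type are also included, since they can be simulated from the samples. When $\mathcal X$ is unbounded, upper bounds on means are usually not verifiable~\cite{bs}, and quantiles are the natural metrics.
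\end{rem}

\section{Trace replay analysis}\label{sec:main}
In this section $A$ and $c$ denote positive absolute constants.

\subsection{Performance characterization}

\begin{thm}[Replay matches every verifier]\label{thm:upper}
Let $\theta$ be monotone, $0<\delta\le1/3$ and $m\ge\ln(1/\delta)$. Suppose $I$ is $(m,\delta)$-verifiable for $\theta$ at $\bF$. If
\begin{equation}\label{eq:N}
N\ \ge\ A\,m\left(\frac{K\ln(Km/\delta)}{\ln(1/\delta)}\right)^{2/3},
\end{equation}
then $\theta(\hbF)\in I$ with probability at least $1-\delta$.
\end{thm}

We call $N/m$ the \emph{overhead}. The size of the job, the policy and the tails of $\bF$ enter \eqref{eq:N} only through $m$. For $K=1$ and $e^{-m}\le\delta\le1/m$, the overhead is at most $2A$. In that regime replay is within a constant factor of every valid method, at every distribution.

Monotonicity cannot be dropped. For example, let $\theta$ be the probability that $M$ execution times contain a tie. At a continuous distribution, the interval $[0,0.1]$ is verifiable with $O(M)$ samples, while replay needs order $M^2$.

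The next theorem shows that at $\delta=1/3$ no estimator improves the order of \eqref{eq:N}.

\begin{thm}[No estimator has a smaller worst-case overhead]\label{thm:lower}
Let $m\ge2$ and $Km\ge1/c$. There are a monotone metric $\theta$ and finitely many models $\bF^1,\bF^2,\dots$, with $\theta(\bF^j)=j$, such that:
\begin{enumerate}[(i)]
\item for each $j$, the one-point interval $\{j\}$ is $(m,1/3)$-verifiable at $\bF^j$;
\item if $N\le c\,m(K\ln(Km))^{2/3}$, then every estimator based on a trace of length $N$ has error at least $1/2$, with probability at least $1/2$, under some $\bF^j$.
\end{enumerate}
The metric is the median of a nondecreasing function of finitely many execution times.
\end{thm}

The exponent $2/3$ balances two effects. Put $L\approx\ln(Km)$, and divide the quantiles of each type into cells whose width is $\eta$ times their distance from $0$ or $1$. About $KL/\eta$ cells matter. Cover each empirical c.d.f.\ from above by a c.d.f.\ that is linear on the cells. If replay gives too small a value, then so does the cover, and the verifier must reject it.

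The verifier has two ways to notice the cover. Covering moves mass in a known direction, and this is visible from about $N/(\eta KL)$ samples. The cell masses also fluctuate with unknown signs, and this is visible from about $N/\sqrt{KL/\eta}$ samples. At $\eta=(KL)^{-1/3}$ both numbers equal $N/(KL)^{2/3}$. The proof of Theorem~\ref{thm:upper} shows that no test notices the cover sooner. The proof of Theorem~\ref{thm:lower} builds a verifier from these two tests.

\subsection{Scheduling policy selection}
A user who searches a large family of policies may pick one whose estimate happens to be too low. To exclude this, replay has to be accurate for all the policies on the same trace.

\begin{thm}[Selection]\label{thm:select}
Let $0<\delta\le1/3$ and $N\ge A\,mK\ln(Km/\delta)$. With probability at least $1-\delta$, we have $\theta(\hbF)\in I$ simultaneously for all monotone $\theta$ and all intervals $I$ that are $(m,1/3)$-verifiable for $\theta$ at $\bF$.

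In particular, let $\{\theta_\pi\}$ be any family of monotone objectives such that every interval $[\theta_\pi(\bF)-\eps,\theta_\pi(\bF)+\eps]$ is $(m,1/3)$-verifiable. On the event above, a policy $\pi$ that minimizes $\theta_\pi(\hbF)$ is within $2\eps$ of optimal under $\bF$.

Conversely, let $m\ge2$ and $Km\ge1/c$. There are $\eps>0$, finitely many monotone objectives, and finitely many models, each satisfying this verifiability condition, with the following property. If $N\le c\,mK\ln(Km)$, every selection rule misses the optimum by more than $2\eps$, with probability at least $1/2$, under one of the models.
\end{thm}

Up to logarithmic factors, the upper bound here also follows from the method of~\cite{ghz,ghtz}, and those papers prove lower bounds linear in $K$ for their learning problems. We include the sharp form for comparison with Theorem~\ref{thm:upper}. It shows that an argument which treats all metrics on a single event cannot reach the exponent $2/3$.

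\section{Trace length for replicated jobs}\label{sec:jobs}
The results above are relative to the best verifier. For replicated jobs we can also give the trace length in terms of the job size.

\subsection{Arbitrary execution time distributions}
Call two nonnegative random variables $T,T'$ \emph{$\eps$-close} if
\[
\Pr(T'>(1-\eps)x)\ge\Pr(T>x)-\eps\qquad\text{for all }x\ge0,
\]
and the same holds with $T$ and $T'$ exchanged.

\begin{thm}[Trace length and replication]\label{thm:job}
\leavevmode
\begin{enumerate}[(i)]
\item Consider any $R$-fold replicated job with $n$ tasks, any model $\bF$, and $\eps,\delta\in(0,1)$. If
\[
N\ge 24R^2\eps^{-4}(2n/\eps)^{1/R}\ln(2K/\delta),
\]
then with probability at least $1-\delta$ the latencies under $\bF$ and $\hbF$ are $\eps$-close.
\item Let $K=1$ and $\mathcal X=[0,\infty)$, and consider any policy that launches at most $R$ copies of each of $n$ tasks. If $m<n^{1/R}/2$, then no bounded interval is $(m,1/3)$-verifiable for the median latency, at any distribution.
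\end{enumerate}
\end{thm}

So, for fixed accuracy and one type, a second copy of each task reduces the data requirement from order $n$ to order $\sqrt n$. No domain of attraction is assumed.

\begin{rem}[Many types]\label{rem:many}
An overhead that is polynomial in $K$ occurs even for plain duplication. Take $n$ parallel tasks, $R=2$, and one type per task. Let every execution time be $2$ with probability $n^{-1/2}/10$, and $1$ otherwise. Then $\Pr(T=1)\ge0.99$, and two runs of the job verify that the median is $1$. If $N=o(\sqrt n)$, about $N\sqrt n/10$ types have a $2$ in their trace. Each of these tasks takes time $2$ in replay with probability at least $N^{-2}$, so the replayed median is $2$ with probability tending to one. Running the job directly is much better here. The optimality in Theorem~\ref{thm:lower} concerns the worst case over metrics.
\end{rem}

\subsection{Single-fork scheduling}
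\begin{coro}[Consistency of replay]\label{cor:fork}
Fix a single-fork policy with parameters $p$ and $r$, in either variant, and a distribution $F$. Let $n\to\infty$, with $N$ depending on $n$.
\begin{enumerate}[(i)]
\item If $F$ has unbounded support and $N/n^{1/(r+1)}\to\infty$, then for every $\eps\in(0,1)$ the true and replayed latencies are $\eps$-close with probability tending to one.
\item Let $F$ be Pareto, $\bar F(x)=(x_0/x)^\alpha$ for $x\ge x_0$, with $\alpha(r+1)>1$. The ratio of the replayed to the true expected latency tends to one in probability if and only if $N/n^{1/(r+1)}\to\infty$.
\end{enumerate}
\end{coro}

Suppose the trace is one unreplicated run, so that $N=n$. In the setting of (ii), replay is then consistent for every $r\ge1$. It is inconsistent for $r=0$, which includes the baseline that produced the trace.

\section{Concluding remarks}\label{sec:conc}

\subsection{Main Implications}
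For a monotone metric with one unknown distribution, little can be gained by replacing the raw trace with a more elaborate input model. A method that is valid for all distributions saves at most a factor $O((\ln m)^{2/3})$ in data at constant confidence, and at most a constant factor at error probability $1/m$. Larger savings must come from assumptions about the distribution. With many types, the worst-case overhead grows as $K^{2/3}$ for evaluation and as $K$ for selection, apart from logarithms, and replay attains both orders.

Replication also makes a job easier to predict. When a single run is used to estimate the gain from replication under a Pareto tail, the unreliable part of the comparison is the unreplicated baseline.

\subsection{Future Directions}
Logs of jobs that already use replication are censored, because losing copies are killed. An analogue of Theorem~\ref{thm:upper} for such logs would be useful, as would one for correlated execution times. We have proved sharpness only at constant error probability, so the best dependence on $\delta$ remains open. Finally, Remark~\ref{rem:many} gives a natural system on which replay has overhead $\Omega(\sqrt K)$. We do not know whether a comparably simple system attains $K^{2/3}$.

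\appendix
\section{Appendix}\label{sec:app}
Constants in $O(\cdot)$ are absolute.

\subsection{Results from Probability and Information Theory}
Let $\hat H$ be the empirical c.d.f.\ of $N$ independent uniform variables on $(0,1)$. The Dvoretzky--Kiefer--Wolfowitz (DKW) inequality~\cite{massart} states that $\Pr(\sup_u|\hat H(u)-u|>y)\le2e^{-2Ny^2}$. The process $\hat H(v)/v$ is a reverse martingale, so Doob's inequality and the binomial Chernoff bounds give (see~\cite{wellner})
\begin{equation}\label{eq:ratio}
\Pr\Big(\sup_{v>0}\frac{\hat H(v)}v>b\Big)\le\frac1b,
\qquad
\Pr\Big(\sup_{v\ge u}\Big|\frac{\hat H(v)}v-1\Big|>\gamma\Big)\le2e^{-Nu\gamma^2/3}\quad(0<\gamma\le1).
\end{equation}

\begin{thm}[Talagrand's inequality; from Theorem 1.1 in~\cite{kr}]\label{thm:tal}
Let $V_1,V_2,\dots$ be finitely many independent variables, and let $Z=\sup_h\sum_jh_j(V_j)$ over a countable family. Suppose every member satisfies $\E h_j(V_j)=0$, $|h_j|\le b$ and $\sum_j\Var h_j(V_j)\le v$. Then $Z\le2\E Z+\sqrt{2vt}+4bt$ with probability at least $1-e^{-t}$.
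\end{thm}

\begin{thm}[Fano's inequality~\cite{ct}]\label{thm:fano}
Suppose each of $S\ge2$ distributions has Kullback--Leibler divergence at most $\kappa$ from a common distribution. Any rule that identifies a uniformly chosen one of them from one observation fails with probability at least $1-(\kappa+\ln2)/\ln S$.
\end{thm}

We also use the following standard martingale bound.

\begin{lem}\label{lem:mart}
Let $S$ be a function of independent points $V_1,V_2,\dots$ that is also defined when one point is deleted. If deleting $V_j$ changes $S$ by at most $c_j(V_j)\le1/2$, then $\E e^{S-\E S}\le\exp\big(\sum_j\E c_j(V_j)^2\big)$.
\end{lem}
\begin{proof}
Let $S^{(j)}$ be the value without $V_j$, and put $\Delta_j=\E[S-S^{(j)}\mid V_1,\dots,V_j]$. Then $|\Delta_j|\le c_j(V_j)$. The $j$-th Doob martingale difference of $S$ is $\Delta_j-\E[\Delta_j\mid V_1,\dots,V_{j-1}]$. Its absolute value is at most $1$, and its conditional variance is at most $\E c_j(V_j)^2$. Apply $e^x\le1+x+x^2$, valid for $|x|\le1$, to each difference in turn.
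\end{proof}

\subsection{Covering the Trace}
Let $U_{kj}$, for $k\le K$ and $j\le N$, be independent and uniform on $(0,1)$. Let $\hat H_k$ be the empirical c.d.f.\ of type $k$. For tuples of functions on $(0,1)$, put $\ip fg=\sum_k\int f_kg_k$ and $\|f\|^2=\ip ff$, and let $\|f\|_\infty$ be the largest of the supremum norms.

\begin{lem}[Random cover]\label{lem:cover}
Suppose that
\[
0<\eta\le1,\qquad L\ge\max\{1,\ln(KN/\eta)\},\qquad \eta L\le N/8,\qquad 0<t\le\min\{L,\eta KL\}.
\]
There are a deterministic partition of $(0,1)$ into intervals, called cells, an event $\Omega$ of probability at least $1-3e^{-t}$, and a random tuple $g$ of functions that are constant on cells and have integral zero, with the following properties. Here $\bar g=\E g$, the first and last cells are called end cells, and $A_1\ge1$ is an absolute constant.
\begin{enumerate}[(a)]
\item On $\Omega$, each $1+g_k$ is nonnegative, and there is a distribution $H_k$ on $(0,1)$ with $H_k\ge\hat H_k$ pointwise that has density $1+g_k$ outside the end cells. The masses $e_k$ that the $H_k$ give to the end cells satisfy $\sum_ke_k\le A_1\eta KL/N$.
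\item On $\Omega$, $\|g\|_\infty\le A_1/\eta^2$ and $\|g\|^2\le A_1KL/(\eta N)$.
\item $\|\bar g\|_\infty\le1$ and $\|\bar g\|^2\le A_1\eta KL/N$.
\item If $f$ is deterministic and constant on cells, with $\|f\|_\infty\le N/A_1$, then
$\E\exp\ip f{g-\bar g}\le\exp(A_1\|f\|^2/N)$.
\end{enumerate}
\end{lem}

\begin{proof}
\textbf{The cells.}
Let $J$ be the least integer for which $u_1=\frac12(1+\eta)^{1-J}$ is at most $\eta L/N$. Then $J\ge3$. Put $D=2J$ and $u_0=0$. Set $u_i=u_1(1+\eta)^{i-1}$ for $1\le i\le J$, and $u_{D-i}=1-u_i$ for $0\le i\le J$. Cell $i$ is $(u_{i-1},u_i]\cap(0,1)$, and $\lambda_i=N(u_i-u_{i-1})$. Cells $2,\dots,D-1$ are called \emph{inner}. Their lengths first increase and then decrease, and adjacent inner lengths differ by a factor of at most $1+\eta$. Moreover,
\begin{equation}\label{eq:grid}
\frac{\eta L}2\le\lambda_1=\lambda_D\le\eta L,\qquad
\min_i\lambda_i=\lambda_2=\lambda_{D-1}=\eta\lambda_1,\qquad
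D\le\frac{6L}\eta .
\end{equation}
The last bound follows from $(1+\eta)^{J-1}\le N/\eta\le e^L$. It implies $KD\le6Le^L\le e^{3L}$.

\smallskip\noindent\textbf{The good event.}
The construction is the same for every type, and we omit $k$ where possible. Let $\nu_i$ be the number of sample points in cell $i$, and put
\[
W_i=\sup_{u_{i-1}<u\le u_i}\big|\#\{j:u_{i-1}<U_j\le u\}-N(u-u_{i-1})\big| .
\]
Then $|\nu_i-\lambda_i|\le W_i$. Conditioning on $\nu_i$ and using DKW gives $\E W_i^2\le2\E\nu_i+2\Var\nu_i\le4\lambda_i$. Hence $\E W_i\le2\sqrt{\lambda_i}\le\lambda_i/200+200$.

Deleting a point changes $W_i$ by at most $1$, and only if the point is in cell $i$. By Lemma~\ref{lem:mart} applied to $W_i/200$, we have $W_i-\E W_i\le\lambda_i/200+800L$ except with probability $e^{-4L}$. So, except with probability $e^{-L}\le e^{-t}$,
\begin{equation}\label{eq:good1}
W_{ki}\le\lambda_i/100+1000L\qquad\text{for all }k,i.
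\end{equation}

Next let $Z^2=\sum_{k,i}W_{ki}^2/\lambda_i$. Then $Z$ is the supremum of $\sum_{k,j}(h_k(U_{kj})-\E h_k(U_{kj}))$ over the functions
\[
h_k(u)=\sum_iz_{ki}\lambda_i^{-1/2}\,\one\{u_{i-1}<u\le v_{ki}\},
\qquad \sum_{k,i}z_{ki}^2=1,\quad u_{i-1}<v_{ki}\le u_i .
\]
A countable subfamily gives the same supremum. Each sum has variance at most $1$, its terms are $O(1/(\eta\sqrt L))$, and $\E Z\le2\sqrt{KD}$. Since $t\le L$ and $t^2\le\eta KL^2$, Theorem~\ref{thm:tal} shows that, except with probability $e^{-t}$,
\begin{equation}\label{eq:good2}
Z^2=O(KL/\eta).
\end{equation}
Finally, $\sum_k(\nu_{k1}+\nu_{k2}+\nu_{kD})$ is binomial with mean at most $3\eta KL$. By the Chernoff bound, except with probability $e^{-\eta KL}\le e^{-t}$,
\begin{equation}\label{eq:good3}
\sum_k(\nu_{k1}+\nu_{k2}+\nu_{kD})\le7\eta KL.
\end{equation}
Let $\Omega$ be the event on which \eqref{eq:good1}--\eqref{eq:good3} hold.

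\smallskip\noindent\textbf{The cover.}
Put $\lambda^*=10^6L$. An inner cell is \emph{heavy} if $\lambda_i>\lambda^*$, and \emph{light} otherwise. Cells $2$ and $D-1$ are light. The function
\[
\phi(\lambda)=\min(\lambda,\lambda^*)+(10\sqrt\lambda-\lambda^*)^+
\]
is nondecreasing and $1$-Lipschitz. It equals $\lambda$ for $\lambda\le\lambda^*$, and is at least $10\sqrt\lambda$ for $\lambda>\lambda^*$. We raise the empirical c.d.f.\ at $u_i$ by $s_i/N$, where $s_0=s_{D-1}=s_D=0$ and, for $1\le i\le D-2$,
\[
s_i=\begin{cases}
\nu_{i+1}&\text{if cell $i+1$ is light},\\
\phi(\lambda_{i+1})+2(W_i-\E W_i)+2(W_{i+1}-\E W_{i+1})&\text{if cell $i+1$ is heavy}.
\end{cases}
\]
In both cases $\E s_i=\phi(\lambda_{i+1})$. In the second case $2\E W_i+2\E W_{i+1}\le10\sqrt{\lambda_{i+1}}$, so
\begin{equation}\label{eq:slack}
s_i\ge2W_i+2W_{i+1}\qquad\text{if cell $i+1$ is heavy}.
\end{equation}
In particular, every $s_i$ is nonnegative. Define
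\[
a_i=\nu_i+s_i-s_{i-1},\qquad g=a_i/\lambda_i-1\quad\text{on cell }i .
\]
Since $\sum_ia_i=N$, the integral of $g$ is zero.

\smallskip\noindent\textbf{Proof of (a).}
We have $a_1=\nu_1+\nu_2$ and $a_D=\nu_D$, and $a_i=s_i\ge0$ for a light cell. Let cell $i$ be heavy. Its neighbors are inner, so on $\Omega$ the variables $W_{i-1},W_i,W_{i+1}$ and their means are all at most $\lambda_i/40$. Thus $s_i$ and $s_{i-1}$ are within $\lambda_i/10$ of their means. Also $\phi(\lambda_{i+1})-\phi(\lambda_i)\ge-\lambda_i/2$. Hence $a_i\ge\lambda_i(1-\frac1{40}-\frac15-\frac12)>0$.

Let $H$ spread mass $a_i/N$ uniformly over each inner cell. In the end cells, let it keep the sample points, with mass $1/N$ each, and add mass $s_1/N$ at $u_1$. Then $H(u_i)=\hat H(u_i)+s_i/N$, and $H\ge\hat H$ on the end cells. On a light cell $i$,
\[
H(u)\ge H(u_{i-1})=\hat H(u_i)\ge\hat H(u).
\]
On a heavy cell $i$, the function $\hat H$ exceeds its chord by at most $2W_i/N$. It therefore suffices that $s_{i-1},s_i\ge2W_i$. This follows from \eqref{eq:slack}, except for $s_i$ when cell $i+1$ is light. In that case $s_i=\nu_{i+1}\ge\lambda_i/2-\lambda_i/40\ge2W_i$. The bound on $\sum_ke_k$ is \eqref{eq:good3}.

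\smallskip\noindent\textbf{Proof of (c).}
Put $\beta_i=\E a_i-\lambda_i$. Then $\beta_1=\eta\lambda_1$, $\beta_{D-1}=-\lambda_{D-1}$ and $\beta_D=0$. For the other cells, $\beta_i=\phi(\lambda_{i+1})-\phi(\lambda_i)$. In all cases $|\beta_i|\le\lambda_i$, so $\|\bar g\|_\infty\le1$.

For $2\le i\le D-2$, let $d_i=|\min(\lambda_{i+1},\lambda^*)-\min(\lambda_i,\lambda^*)|$. Then $|\beta_i|\le d_i+5\eta\sqrt{\lambda_i}$ and $d_i\le\eta\lambda_i$. Since the inner lengths are unimodal, $\sum_id_i\le2\lambda^*$. Therefore
\[
\frac NK\|\bar g\|^2=\sum_i\frac{\beta_i^2}{\lambda_i}
\le\eta^2\lambda_1+\lambda_{D-1}+4\eta\lambda^*+50\eta^2D=O(\eta L).
\]

\smallskip\noindent\textbf{Proof of (b).}
Let $\Gamma(i)$ consist of $i$ and its inner neighbors. The variable $a_i$ depends only on the points in cells $j\in\Gamma(i)$, and these cells satisfy $\lambda_j\le2\lambda_i$. By the definition of $a_i$,
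\[
|a_i-\E a_i|\le5\sum_{j\in\Gamma(i)}(W_j+\E W_j).
\]
On $\Omega$ this is $O(\lambda_i+L)$, so \eqref{eq:grid} gives $\|g-\bar g\|_\infty=O(\eta^{-2})$. The same inequality gives $N\|g-\bar g\|^2=O(Z^2+KD)=O(KL/\eta)$. Now add the bounds in (c).

\smallskip\noindent\textbf{Proof of (d).}
Write $f_{ki}$ for the value of $f_k$ on cell $i$, so that $\ip fg=N^{-1}\sum_{k,i}f_{ki}(a_{ki}-\lambda_i)$. Delete a point of type $k$ from cell $j$, leaving all deterministic quantities unchanged. Each $a_{ki}$ with $j\in\Gamma(i)$ changes by at most $5$, and the others do not change. So $\ip fg$ changes by at most
\[
c_{kj}=\frac5N\sum_{i:\,j\in\Gamma(i)}|f_{ki}|\le\frac{15\|f\|_\infty}N .
\]
Since $\sum_{j\in\Gamma(i)}\lambda_j\le5\lambda_i$, we have $\sum_{k,j}\lambda_jc_{kj}^2\le375\|f\|^2/N$. Lemma~\ref{lem:mart} completes the proof.
\end{proof}

\subsection{Proofs of the Upper Bounds}
Represent the trace as $F_k^{-1}(U_{kj})$. On $\Omega$, let $G_k$ be the image of $H_k$ under $F_k^{-1}$. This map is nondecreasing and takes values in $\mathcal X$. Hence $\bG$ is a model and
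\begin{equation}\label{eq:below}
\bG\preceq\hbF .
\end{equation}
Applying the same construction to the points $1-U_{kj}$, with the map $u\mapsto F_k^{-1}(1-u)$, gives a model above $\hbF$. We call this the reflected construction.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Parameters.}
Put $t=12\ln(1/\delta)$ and $M=241m$, so that $M\ge t$. Run the verifier on $241$ disjoint samples and take a majority vote. Since $4\delta(1-\delta)\le\delta^{1/10}$ for $\delta\le1/3$, the new test has both errors at most $(4\delta(1-\delta))^{241/2}\le e^{-t}$. It uses $M$ samples per type. Set
\[
L=2\ln(KN)+t,\qquad \eta=\Big(\frac t{KL}\Big)^{1/3}.
\]
Then $\eta\le1$ and $t\le\min\{L,\eta KL\}$. Also $\ln(1/\eta)\le\ln(KN)$, so $L\ge\ln(KN/\eta)$.

Let $\kappa(x)=K\ln(Kx/\delta)/\ln(1/\delta)$, and write $N=zm\,\kappa(m)^{2/3}$ with $z\ge A$. Since $\ln\kappa(m)\le2\ln(Km/\delta)$, we have $\eta^{-3}\le\kappa(N)\le(3+\ln z)\kappa(m)$. Thus $N\eta^2/m\ge z/(3+\ln z)^{2/3}$. If $A$ is large enough, it follows that
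\begin{equation}\label{eq:small}
\frac MN\le\gamma\eta^2,\qquad\text{where }\gamma=\frac1{16A_1^2}.
\end{equation}
In particular $\eta L/N\le\gamma t/(KM)\le1/8$, so Lemma~\ref{lem:cover} applies.

\smallskip\noindent\textbf{The second moment of the mixture.}
On $(0,1)^{K\times M}$ define
\[
\rho_g(u)=\prod_{k\le K}\prod_{j\le M}(1+g_k(u_{kj})),\qquad \bar\rho=\E[\one_\Omega\,\rho_g].
\]
Let $(g',\Omega')$ be an independent copy of $(g,\Omega)$. On $\Omega\cap\Omega'$, each number $1+\int g_kg_k'=\int(1+g_k)(1+g'_k)$ is nonnegative. Hence
\[
\int\bar\rho^{\,2}=\E\Big[\one_\Omega\one_{\Omega'}\prod_k\Big(1+\int g_kg_k'\Big)^M\Big]
\le\E\big[\one_{\Omega'}e^{M\ip g{g'}}\big].
\]
Condition on the second trace and assume that $\Omega'$ holds. By (b) and \eqref{eq:small}, the function $f=Mg'$ satisfies $\|f\|_\infty\le N/A_1$ and
\[
A_1\|f\|^2/N\le A_1^2\gamma^2\eta^3KL\le t/8 .
\]
So (d) bounds the last expectation by $e^{t/8}\,\E e^{M\ip{\bar g}{g'}}$. By (c) and \eqref{eq:small}, $M\|\bar g\|^2\le A_1\gamma\eta^3KL\le t/16$. A second use of (d), now with $f=M\bar g$, gives
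\[
\E e^{M\ip{\bar g}{g'}}\le\exp\big(M\|\bar g\|^2(1+A_1M/N)\big)\le e^{t/8}.
\]
We conclude that
\begin{equation}\label{eq:second}
\int\bar\rho^{\,2}\le e^{t/4}.
\end{equation}

\smallskip\noindent\textbf{The verifier must reject a bad cover.}
Let $\Phi(u)$ be the probability that the test rejects the input $(F_k^{-1}(u_{kj}))_{k,j}$. Then $\int\Phi^2\le\int\Phi\le e^{-t}$. Let $E$ be the event that $\theta(\hbF)$ lies below $I$. On $E\cap\Omega$, monotonicity and \eqref{eq:below} give $\theta(\bG)\notin I$. So the test rejects $\bG$ with probability at least $1-e^{-t}$.

By (a) and \eqref{eq:small}, $\sum_ke_k\le t/(16M)\le1/16$. Thus $M$ samples from each $H_k$ all avoid the end cells with probability $\prod_k(1-e_k)^M\ge e^{-t/8}$. On that part of the sample space their joint density is $\rho_g$. Hence, on $E\cap\Omega$,
\[
\int\Phi\rho_g\ge e^{-t/8}-e^{-t}\ge\tfrac12e^{-t/8}.
\]
Take expectations, and use the Cauchy--Schwarz inequality and \eqref{eq:second}:
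\[
\tfrac12e^{-t/8}\Pr(E\cap\Omega)\le\int\Phi\bar\rho\le e^{-t/2}e^{t/8}.
\]
Therefore $\Pr(E)\le2e^{-t/4}+3e^{-t}=2\delta^3+3\delta^{12}\le\delta/2$. The reflected construction gives the same bound for the event that $\theta(\hbF)$ lies above $I$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:select}]
Take $\eta=1$, $t=\ln(6/\delta)$ and $L=\ln(KN)+t$. If $N=zmK\ln(Km/\delta)$, then $L\le(3+\ln(6z))\ln(Km/\delta)$. So $\xi=A_1mKL/N$ is at most $1/100$ when $A$ is large, and Lemma~\ref{lem:cover} applies.

Fix a trace in $\Omega$ and draw $m$ samples per type. Replacing each $H_k$ by the density $1+g_k$ changes their joint law by at most $m\sum_ke_k\le\xi$ in total variation. The resulting law has $\chi^2$-divergence at most $e^{m\|g\|^2}-1\le e^\xi-1$ from the uniform law. Hence the samples from $\bG$ and from $\bF$ are at total variation distance less than $1/3$.

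No test as in Definition~\ref{def:ver} with error $1/3$ can then separate $\bG$ from $\bF$. So $\theta(\bG)\in I$ for every verifiable pair $(\theta,I)$, and by \eqref{eq:below} no $\theta(\hbF)$ lies below its interval. The reflected construction treats the other side. The total failure probability is at most $6e^{-t}=\delta$. The claim about selection follows, since every objective is estimated to within $\eps$.
\end{proof}

\subsection{Proofs of the Lower Bounds}
Both lower bounds use one family of models. Throughout, $m\ge2$ and $Km$ is sufficiently large. Put $L=\lfloor\frac14\log_2(Km)\rfloor$. Let $B=\lceil(KL)^{1/3}\rceil$ for Theorem~\ref{thm:lower}, and $B=1$ for Theorem~\ref{thm:select}. Set
\[
a=1000,\qquad D=KLB,\qquad \eps=aB\sqrt{D/m},\qquad \sigma=6\eps/D .
\]

Each type is supported on the atoms $1,\dots,3LB+1$. Divide the first $3LB$ atoms into $L$ consecutive blocks of size $3B$. Give every atom $y$ in block $l$ the mass $w_y=2^{l-L-1}/(6B)$. The last atom receives the remaining mass, which exceeds $1/2$. Call this model $\bF^0$. Since $w_1=2^{-L}/(6B)$ and $B\le2(KL)^{1/3}$, both $\sigma^2/w_1$ and $1/(w_1m\sqrt D)$ are $O((Km)^{-1/12})$. We may therefore assume
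\begin{equation}\label{eq:large}
\sigma^2\le w_1/16,\qquad 2/w_1\le m\sqrt D/a,\qquad D\ge32 .
\end{equation}

Split each block into $B$ consecutive triples. There are $D$ triples over all types. For $z\in\{-1,1\}^D$, obtain $\bF^z$ by adding $z_i\sigma\sqrt w\,(1,-2,1)$ to the masses of triple $i$, where $w$ is their common original value. The new masses lie in $[w/2,3w/2]$. The c.d.f.\ at the three atoms changes by $z_i\sigma\sqrt w\,(1,-1,0)$.

A Hamming ball of radius $D/4$ contains at most a fraction $e^{-D/8}$ of the cube. A greedy choice thus gives at least $e^{D/8}$ \emph{codewords} at pairwise distance at least $D/4$. Bounding Kullback--Leibler divergence by $\chi^2$-divergence for each sample, a trace from $\bF^z$ has divergence at most $6N\sigma^2D$ from a trace from $\bF^0$. By Theorem~\ref{thm:fano}, every rule for identifying the codeword fails with average probability at least $1/2$ if
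\begin{equation}\label{eq:decode}
N\le\frac1{192\sigma^2}=\frac{mKL}{6912\,a^2B}.
\end{equation}

To treat arbitrary models, first round each execution time up to an integer and clip it to $[1,3LB+1]$. This map is nondecreasing, and all tests and metrics below are applied after it. For a model $\bG$ on the atoms, define
\[
\chi_z(\bG)=\sum_{k,y}\frac{(G_k\{y\}-F_k^z\{y\})^2}{F_k^z\{y\}} .
\]
Also put $\psi(y)=\sum_{x=y}^{3LB}w_x^{-1/2}$. Summing a geometric series gives $\psi(y)\le11Bw_y^{-1/2}$ for $y\le3LB$, and $\psi$ vanishes at the last atom.

\begin{lem}[The verifier]\label{lem:test}
Fix $z$ and functions $0\le\psi_k\le\psi$, and let $\ell(\bG)=\sum_k\int\psi_k\,dG_k$. Some test with $m$ samples per type and errors at most $1/3$ accepts $\bF^z$ and rejects every $\bG$ outside
\[
\mathcal N_z=\big\{\bG:\ \chi_z(\bG)\le a\sqrt D/m,\quad |\ell(\bG)-\ell(\bF^z)|\le\eps\big\}.
\]
\end{lem}

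\begin{proof}
Write $f_{ky}=F_k^z\{y\}$ and $h_k(y,y')=\one\{y=y'\}/f_{ky}-1$. From samples $X_{ki}$ of $\bG$, compute
\[
V=\frac1{m-1}\sum_k\sum_{i\ne j}h_k(X_{ki},X_{kj}),
\qquad
V'=\frac1m\sum_{k,i}\psi_k(X_{ki}).
\]
Accept if $V\le a\sqrt D/2$ and $|V'-\ell(\bF^z)|\le\eps/2$.

Let $q=m\chi_z(\bG)$ and $b_{ky}=G_k\{y\}/f_{ky}-1$. Then $\E V=q$, and $b_{ky}$ is the mean of $h_k(y,X)$ for $X\sim G_k$. By \eqref{eq:large}, $\sum b_{ky}^2\le q\sqrt D/a$. There are at most $4D$ pairs $(k,y)$. The variance formula for a U-statistic of order two gives
\begin{align*}
\Var V&\le4m\sum_{k,y}f_{ky}(1+b_{ky})b_{ky}^2+4\sum_{k,y}(1+b_{ky})^2\\
&\le4q\Big(1+\big(q\sqrt D/a\big)^{1/2}\Big)+32D+8q\sqrt D/a .
\end{align*}
If $q>a\sqrt D$, this is at most $48q^2/a$. By Chebyshev's inequality, the test then accepts with probability at most $192/a$. Under $\bF^z$ we have $q=0$, and the condition on $V$ fails with probability at most $128/a^2$.

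If $q\le a\sqrt D$, then $\sum b_{ky}^2\le D$. Hence
\[
\Var V'\le\frac{121B^2}m\cdot\frac32\sum_k\sum_{y\le3LB}(1+b_{ky})\le\frac{1000B^2D}m=\frac{1000\eps^2}{a^2}.
\]
So $V'$ is within $\eps/2$ of its mean $\ell(\bG)$, except with probability $4000/a^2$. This settles both $\bF^z$ and the remaining models outside $\mathcal N_z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\psi_k=\psi$, so that $\ell(\bG)=\sum_k\sum_{x\le3LB}G_k(x)/\sqrt{w_x}$. The value $\ell(\bF^z)$ is the same for all $z$.

We claim that for distinct codewords $z,z'$, no member of $\mathcal N_z$ is comparable with a member of $\mathcal N_{z'}$. Suppose that $\bG\in\mathcal N_z$, $\bG'\in\mathcal N_{z'}$ and $\bG\preceq\bG'$. The numbers $d_{kx}=(G_k(x)-G'_k(x))/\sqrt{w_x}$ are then nonnegative, and their sum is $\ell(\bG)-\ell(\bG')\le2\eps$. Let $\sum^*$ denote a sum over the $D$ middle atoms of the triples. We get
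\[
{\sum}^*\frac{|G_k\{y\}-G_k'\{y\}|}{\sqrt{w_y}}={\sum}^*|d_{ky}-d_{k,y-1}|\le2\eps .
\]
By the Cauchy--Schwarz inequality and $D\le B^4$,
\[
{\sum}^*\frac{|G_k\{y\}-F_k^z\{y\}|}{\sqrt{w_y}}
\le\Big(\tfrac32D\chi_z(\bG)\Big)^{1/2}\le\sqrt{3a/2}\;D^{1/4}\sqrt{D/m}\le\eps .
\]
The same holds for $\bG'$ and $\bF^{z'}$. So the corresponding sum for $\bF^z$ and $\bF^{z'}$ is at most $4\eps$. But every coordinate in which $z$ and $z'$ differ contributes $4\sigma$, for a total of at least $\sigma D=6\eps$. This proves the claim.

Number the codewords $1,2,\dots$, and write $\bF^j$ and $\mathcal N_j$ accordingly. The sets $\mathcal N_j$ are compact. By the claim, there is $\gamma>0$ such that
\[
\max_{k,x}\,(G_k(x)-H_k(x))>2\gamma\qquad\text{whenever }\bG\in\mathcal N_j,\ \bH\in\mathcal N_{j'},\ j\ne j'.
\]
Consider a system with $M$ execution times of each type, and let $\tilde\bG$ be their empirical model. Let its latency $T$ be the largest $j$ for which some $\bH\in\mathcal N_j$ satisfies $\tilde G_k(x)\le H_k(x)+\gamma$ for all $k,x$. Put $T=0$ if there is no such $j$. Increasing an execution time lowers an empirical c.d.f., so $T$ is nondecreasing and its median $\theta$ is monotone.

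By DKW, we can fix $M$ so that, under every $\bG$, all the empirical c.d.f.s are uniformly within $\gamma$ of the true ones with probability at least $2/3$. If $\bG\in\mathcal N_j$, then $T=j$ on this event. So $\theta=j$ throughout $\mathcal N_j$, and Lemma~\ref{lem:test} gives (i). An estimate with error below $1/2$ identifies the codeword. The right side of \eqref{eq:decode} has order $m(K\ln(Km))^{2/3}$, which gives (ii).
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:select}]
Now $B=1$. For a codeword $z$, let $S_z$ contain the first atom of triple $i$ if $z_i=1$, and its second atom if $z_i=-1$. Define
\[
\theta_z(\bG)=\theta_0-\sum_{(k,x)\in S_z}\frac{G_k(x)-F_k^0(x)}{\sqrt{w_x}},
\]
where the common constant $\theta_0$ is large enough to make all values nonnegative. Each $\theta_z$ is monotone. It is a constant minus a functional $\ell$ of the kind in Lemma~\ref{lem:test}, so it is verifiable to within $\eps$ at every $\bF^{z'}$. Moreover, $\theta_z(\bF^{z'})=\theta_0-\sigma\sum_iz_iz_i'$. The best choice under $\bF^{z'}$ is thus $z=z'$, and every other codeword is worse by at least $\sigma D/2=3\eps$. A choice within $2\eps$ of the optimum identifies $z'$, so \eqref{eq:decode} gives the result.
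\end{proof}

\subsection{Proofs for Replicated Jobs}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
If $\bF\preceq\bG$, the execution times $X$ and $X'$ of each copy under the two models can be coupled with $X\le X'$. The latencies in (i) are built from sums, minima, maxima and order statistics, so they are nondecreasing. For the kill variant,
\[
nC=\sum_{i\le n}\min(X_i,\tau)+R\sum_{i\le pn}\min_{j\le R}X_{i,j},
\]
which is also nondecreasing. For the keep variant, let $T_i$ be the $i$-th term of the maximum in \eqref{eq:fork}. Then $nC=R\sum_iT_i-r\sum_i\min(X_i,\tau)$, and both sums are nondecreasing.

For (iii), a scheduler facing $\bF$ can simulate any policy for $\bG$ on the coupled times $X'$. It runs a real copy only while the simulated policy runs that copy and the real task is unfinished. A copy that is still running in reality has not finished in the simulation. Once a real copy stops, or if it is never started, the scheduler draws $X'$ from its conditional law given the observations. The simulation then has the correct law, and the real latency and cost never exceed the simulated ones.
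\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:job}]
(i) Put $\gamma=\eps^2/(2R)$, $\beta=\eps/(2n)$ and $u=\beta^{1/R}/2$. For one type, let $S$ and $\hat S$ be the true and empirical tails. By \eqref{eq:ratio}, with probability at least $1-\delta$, every type satisfies
\[
|\hat S(x)-S(x)|\le\gamma S(x)\ \text{ if }S(x)\ge u,
\qquad
\hat S(x)\le2u\ \text{ if }S(x)<u .
\]
The tails of the task durations then satisfy
\[
\hat S^R\ge(1-\eps^2/2)(S^R-\beta)^+,
\qquad
S^R\ge(1-\eps^2/2)(\hat S^R-\beta)^+ .
\]
The first lower bound is the tail of a variable obtained from $Y_i$ in two steps. First set $Y_i$ to zero on its top quantile event of probability $\beta$. Then erase it, that is, set it to zero, with independent probability $\eps^2/2$. Couple the replayed durations to be at least these modified variables, independently across tasks.

With probability at least $1-n\beta=1-\eps/2$, the first step affects no task. Given the original durations, fix a longest path. Erasure removes a fraction $\eps^2/2$ of its length in expectation. By Markov's inequality, it removes more than a fraction $\eps$ with probability at most $\eps/2$. Hence the replayed latency is at least $(1-\eps)T$ with probability at least $1-\eps$. The second tail bound gives the reverse comparison.

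(ii) Choose $b>0$ above the interval. Let $G$ be the mixture that draws $b$ with probability $x=n^{-1/R}$, and otherwise draws from $F$. Assign $R$ potential execution times to each task in advance. With probability at least $1-(1-1/n)^n>1/2$, all $R$ times of some task equal $b$. So the median latency under $G$ is at least $b$. But a test that accepts $F$ with probability at least $2/3$ accepts $G$ with probability at least $\frac23(1-x)^m>\frac13$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fork}]
Let $M$ be the expression obtained by replacing $\tau$ with $0$ in \eqref{eq:fork}. It is the latency of an $R$-fold replicated job with $pn$ or $n$ parallel tasks, and
\begin{equation}\label{eq:sandwich}
M\le T\le M+\tau .
\end{equation}

(i) By Theorem~\ref{thm:job}(i), for every $\eps$ the true and replayed versions of $M$ are $\eps$-close with probability tending to one. Since $F$ has unbounded support, both tend to infinity in probability. Choose $x_1$ with $\bar F(x_1)<p/2$. By the law of large numbers, $\tau\le x_1$ with probability tending to one under both models. So $T/M\to1$ in probability under both models, and (i) follows.

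(ii) Put $a_n=n^{1/(\alpha R)}$. Under $F$, the variable $M/a_n$ converges in law to a Fr\'echet distribution of index $\alpha R>1$. Let $\mu\in(0,\infty)$ be its mean. Under any distribution with tail at most $b\bar F$, a union bound and an $R$-th factorial moment bound give, for $pn\ge2R$,
\[
\Pr(M>a_ny)\le b^R(x_0/y)^{\alpha R},
\qquad
\Pr(\tau>x)\le(2b/p)^R(x_0/x)^{\alpha R}.
\]
Over such distributions, $M/a_n$ is therefore uniformly integrable and $\E\tau$ is bounded. Taking $b=1$ and using \eqref{eq:sandwich} shows that $\E T/a_n\to\mu$ under $F$.

Suppose $N/n^{1/R}\to\infty$. By Theorem~\ref{thm:job}(i), the replayed law of $M/a_n$ converges weakly, in probability, to the same limit. By \eqref{eq:ratio}, the empirical tail is at most $b\bar F$ with probability at least $1-1/b$. Since $b$ is arbitrary, the replayed mean of $T/a_n$ tends to $\mu$ in probability.

Conversely, suppose $N/n^{1/R}$ is bounded along a subsequence. For large $n$, the whole trace lies below $\mu a_n/4$ with probability
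\[
\big(1-(4x_0/\mu)^\alpha n^{-1/R}\big)^N,
\]
which stays away from zero along that subsequence. On this event every replayed latency is at most $\mu a_n/2$. So the ratio does not tend to one in probability.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{aktas} M.~F. Akta\c{s} and E.~Soljanin. Straggler mitigation at scale. arXiv:1906.10664, 2019.
\bibitem{bs} R.~R. Bahadur and L.~J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.}, 27, 1956.
\bibitem{barton} R.~R. Barton and L.~W. Schruben. Resampling methods for input modeling. In \emph{Winter Simulation Conference}, 2001.
\bibitem{bf} P.~J. Bickel and D.~A. Freedman. Some asymptotic theory for the bootstrap. \emph{Ann. Statist.}, 9, 1981.
\bibitem{bgz} P.~J. Bickel, F.~G\"otze, and W.~R. van Zwet. Resampling fewer than $n$ observations: gains, losses, and remedies for losses. \emph{Statistica Sinica}, 7, 1997.
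\bibitem{cheng} R.~C.~H. Cheng and W.~Holland. Sensitivity of computer simulation experiments to errors in input data. \emph{J. Statist. Comput. Simul.}, 57, 1997.
\bibitem{cv} S.~Compton and G.~Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730, 2025.
\bibitem{ct} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.
\bibitem{tail} J.~Dean and L.~A. Barroso. The tail at scale. \emph{Commun. ACM}, 56(2), 2013.
\bibitem{mapreduce} J.~Dean and S.~Ghemawat. MapReduce: simplified data processing on large clusters. \emph{Commun. ACM}, 51(1), 2008.
\bibitem{dl} D.~L. Donoho and R.~C. Liu. Geometrizing rates of convergence, II. \emph{Ann. Statist.}, 19, 1991.
\bibitem{efron} B.~Efron. Bootstrap methods: another look at the jackknife. \emph{Ann. Statist.}, 7, 1979.
\bibitem{gkn} T.~Grossman, I.~Komargodski, and M.~Naor. Instance complexity and unlabeled certificates in the decision tree model. In \emph{ITCS}, 2020.
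\bibitem{ghtz} C.~Guo, Z.~Huang, Z.~G. Tang, and X.~Zhang. Generalizing complex hypotheses on product distributions: auctions, prophet inequalities, and Pandora's problem. In \emph{COLT}, 2021. arXiv:1911.11936.
\bibitem{ghz} C.~Guo, Z.~Huang, and X.~Zhang. Settling the sample complexity of single-parameter revenue maximization. In \emph{STOC}, 2019. arXiv:1904.04962.
\bibitem{ingster} Yu.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{kr} T.~Klein and E.~Rio. Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.}, 33, 2005.
\bibitem{massart} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18, 1990.
\bibitem{paninski} L.~Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Trans. Inform. Theory}, 54, 2008.
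\bibitem{wjw} D.~Wang, G.~Joshi, and G.~Wornell. Efficient straggler replication in large-scale parallel computing. arXiv:1503.03128, 2015.
\bibitem{wellner} J.~A. Wellner. Limit theorems for the ratio of the empirical distribution function to the true distribution function. \emph{Z. Wahrsch. Verw. Gebiete}, 45, 1978.
\bibitem{zn} Z.~Zhuo and V.~Nagarajan. Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446, 2026.
\end{thebibliography}

\end{document}
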